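# On the Amount of *A Priori* Information Needed for Sparse Representations over Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report determines how far *a priori* weights can improve Basis Pursuit when they are designed with full knowledge of the dictionary. We consider $d$ Gaussian atoms in $\mathbb R^n$ and representations with $m$ terms, where $\log^2d\ll m\ll d$. We write $H=m\log(d/m)$ and let $n$ be a fixed fraction of the Basis Pursuit threshold $2H$. With high probability, every weighting, and more generally every separable convex penalty, recovers at most $(2eH/n)^{n/2}e^{o(n)}$ signed supports. Unweighted Basis Pursuit attains this number. A refined count shows that $H-n/2+o(H)$ nats of *a priori* information are necessary and sufficient for these methods to recover a uniformly random signed support, and that simply discarding atoms is optimal. The weighted Exact Recovery Condition of *Divorra Escoda, Granai and Vandergheynst* [1] needs $H-o(H)$ nats. Two examples show that the lower bound $H-n/2$ extends neither to non-separable penalties nor to weighted greedy recovery of individual signals.

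**Index Terms**

Sparse Representations, Weighted Basis Pursuit, Greedy Algorithms, *A Priori* Knowledge, Lower Bounds.

## I. Introduction

Let $D$ be an $n\times d$ dictionary with atoms $\{g_i\}_{i\in\Omega}$, and let $f=D\mathbf b$, where $\mathbf b$ has a support $\Gamma$ of size $m$. Given a diagonal matrix $W$ of weights $w_i\in(0,1]$, Weighted Basis Pursuit (WBP) solves

$$\min_{\mathbf c}\|W^{-1}\mathbf c\|_1\quad\text{s.t.}\quad D\mathbf c=f. \tag{1}$$

Basis Pursuit (BP) is the case $W=I$. Weighted Orthogonal Matching Pursuit (Weighted-OMP) selects at each step the atom that maximizes $w_i|\langle g_i,r\rangle|$, where $r$ is the residual.

In [1] it is shown that good weights allow exact recovery where the unweighted guarantees fail. The weights there are a function $W(f,D)$ of both the signal and the dictionary, and their computation is left open. Since weights can reveal $\Gamma$ outright, the natural question is how much information they must carry. This is governed by the number of supports that a single $W$ can serve.

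We answer the question for Gaussian dictionaries. Put $L=\log(d/m)$ and $H=mL$, which is the entropy of a random support to first order. All our results assume that

$$d/m\to\infty,\qquad m/\log^2d\to\infty,\qquad 2H/n\to\lambda_*\in(1,\infty). \tag{2}$$

The last condition places $n$ below the threshold of BP. We obtain:

- The exact exponent of the largest number of signed supports that one weighting recovers. It is the exponent of unweighted BP, and no separable convex penalty exceeds it.
- The amount of *a priori* information that WBP needs for a uniformly random signed support, namely $H-n/2+o(H)$ nats.
- The amount needed to meet the recovery conditions of [1], namely $H-o(H)$ nats. For WBP these conditions can therefore be improved by $n/2$ nats, and to first order by no more.
- An example with coefficients $\pm1$ and $\log m=o(\log d)$ in which Weighted-OMP needs strictly less information than WBP.

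## II. Exact Recovery with Weighted Dictionaries

We first recall the guarantee of [1], which extends the Exact Recovery Condition (ERC) of *Tropp* [2].

***Theorem 1:*** *(Divorra Escoda, Granai and Vandergheynst [1])* WBP and Weighted-OMP recover every representation supported on a linearly independent set $\Gamma$ if

$$\max_{i\notin\Gamma}\left\|(D_\Gamma W_\Gamma)^+g_iw_i\right\|_1<1. \tag{3}$$

The *Weighted Babel* condition of [1] implies (3), so a lower bound for (3) applies to it as well.

For Gaussian dictionaries, *Donoho and Tanner* [3] located the threshold $n\sim2H$ of BP by counting faces of random polytopes. Thresholds and optimal weights for WBP were studied by *Khajehnejad et al.* [4], *Flinth* [5] and *Díaz et al.* [6]. *Amelunxen et al.* [7] and *Celentano and Montanari* [8] gave lower bounds for broad classes of convex penalties. In these works the penalty is fixed before the dictionary is drawn. Lower bounds against whole classes of separable or preconditioned programs are also known for specially constructed ill-conditioned designs [9], [10].

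Here the weights may depend on the realized dictionary. They have $d\gg n$ degrees of freedom and may vary over arbitrarily many scales, so a direct union bound over fixed weights is of no use. We instead reduce the recovered supports to a family whose dual certificates are almost orthogonal after recentring, and bound the entropy of that family.

From now on $D$ has independent $N(0,1)$ entries and (2) holds. Normalizing the atoms only changes the weights, so we leave them unnormalized. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and "w.h.p." means with probability tending to one. We take $d$ large, and $c>0$ denotes constants that depend only on fixed parameters. Note that $m=o(n)$, $n=o(d)$ and $n\le2mL$.

We use standard Gaussian concentration and comparison inequalities, together with two cited results.

- *Relative deviations* [11, Thm. 5.1]. Suppose that a class of subsets of $\mathbb R^n$ has at most $Q$ traces on any $2d$ points. With probability at least $1-\delta$, every set $P$ of the class contains at most $2d\gamma(P)+4\log(4Q/\delta)$ atoms, where $\gamma$ is the standard Gaussian measure.
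- *Gordon's escape theorem* [12, Cor. 3.3]. Let $C$ be a closed cone whose width $\omega=\mathbb E\sup\{\langle Z,h\rangle:h\in C,\|h\|=1\}$ is at most $\sqrt{k-1}$, where $Z$ is standard Gaussian. A Gaussian matrix with $k$ rows has a nonzero null vector in $C$ with probability at most $\exp(-(\sqrt{k-1}-\omega)^2/2)$.

## III. Dictionary-Dependent Information: Structure of the Recovered Supports

Let $\Omega^\pm=\Omega\times\{\pm1\}$, and associate with $j=(i,\sigma)$ the *signed atom* $a_j=\sigma g_i$. The *signed support* of $\mathbf b$ is $S=\{(i,\operatorname{sign}b_i):b_i\ne0\}$. Signed supports always have size $m$, and $\Gamma$ denotes the underlying subset of $\Omega$.

***Definition 1:*** A *separable penalty* is a function $R(\mathbf c)=\sum_i\rho_i(c_i)$ with convex $\rho_i:\mathbb R\to\mathbb R$. It *recovers* $S$ if some $\mathbf b$ with signed support $S$ is the unique minimizer of $R$ on $\{\mathbf c:D\mathbf c=D\mathbf b\}$.

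This includes (1). It also covers noisy estimation, since $R$ recovers the signed support of any $m$-sparse unique minimizer of $\mathrm{loss}(D\mathbf c)+R(\mathbf c)$.

### A. Certificates with Common Thresholds

***Lemma 1:*** For every separable penalty there are thresholds $(\theta_j)_{j\in\Omega^\pm}$ with the following property. Each recovered $S$ has a vector $y_S$ whose slacks

$$\Delta_j(S)=\theta_j-\langle a_j,y_S\rangle$$

are nonpositive on $S$, nonnegative off $S$, and zero for at most $2n$ indices.

*Proof:* Choose one vector $\mathbf b$ for each recovered $S$. Let $t>0$ be smaller than all the nonzero magnitudes of these finitely many vectors. For $j=(i,\sigma)$, let $\theta_j$ be a subgradient of $x\mapsto\rho_i(\sigma x)$ at $t$.

Fix $S$ and its vector $\mathbf b$. There is a Lagrange multiplier $y$ with $\langle g_i,y\rangle\in\partial\rho_i(b_i)$ for all $i$. By monotonicity of subgradients, its slacks have the required signs. We perturb $y$ to remove most of the zeros.

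Let $I_i$ be the interval of minimizers of $\rho_i(x)-x\langle g_i,y\rangle$. Every feasible point of $\prod_iI_i$ minimizes $R$, so $\mathbf b$ is the only one. Hence the atoms with $b_i$ interior to $I_i$ are linearly independent, and there are at most $n$ of them. Moreover, Motzkin's theorem of the alternative gives a vector $y'$ such that, whenever $I_i$ is not a single point, $\langle g_i,y'\rangle$ is negative, zero or positive according as $b_i$ is the left endpoint, an interior point or the right endpoint.

Suppose that the slack of $j=(i,\sigma)$ vanishes at $y$. Then $\sigma t\in I_i\setminus\{b_i\}$. Unless $b_i$ is interior, $\langle a_j,y'\rangle$ has the sign of $\sigma b_i-t$, which is positive on $S$ and negative off $S$. Thus $y_S=y+\eta y'$ works for small $\eta>0$. ∎

### B. Reduction to a Single Scale

The certificates $y_S$ may cluster at many scales. The next lemma isolates one cluster in which they are well spread. Its proof twice maximizes a mass divided by a power of a size, a familiar device whose relatives include the spread families of [13].

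***Lemma 2:*** Put $K=\sqrt m$. W.h.p. all atoms satisfy $\|g_i\|\le2\sqrt n$, and the following holds for every separable penalty and every nonempty family $\mathcal F$ of signed supports that it recovers. Either $\log|\mathcal F|=o(n)$, or there are a subfamily $\mathcal F'$ with $\log|\mathcal F'|\ge\log|\mathcal F|-o(n)$, numbers $s_j$, and vectors $(e_S)_{S\in\mathcal F'}$ in the unit ball such that:

1) $\langle a_j,e_S\rangle\ge s_j-1/d$ for $j\in S$, and $\langle a_j,e_S\rangle\le s_j+1/d$ for $j\notin S$.
2) For $S$ uniform in $\mathcal F'$, every ball of radius $\rho\in[1/2,1]$ contains $e_S$ with probability at most $\rho^K$.

The $o(n)$ terms depend only on $n,m,d$.

*Proof:* The bound on $\|g_i\|$ follows from Gaussian concentration, and it gives $\|g_i\|\le d$. We claim that w.h.p. also

$$\max_{i\in J}|\langle g_i,y\rangle|\ge d^{-4}\|y\|\quad\text{for all }y\text{ and all }J\subset\Omega\text{ with }|J|=2n. \tag{4}$$

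Otherwise some point of a $d^{-5}$-net of the unit sphere has $2n$ correlations of size at most $2d^{-4}$. This has probability at most $(3d^5)^nd^{2n}(2d^{-4})^{2n}=(12/d)^n$. The rest of the proof is deterministic.

*Choice of the atoms.* Write $\mathcal F[T]=\{S\in\mathcal F:S\subset T\}$ and $K'=100K\log d$. Choose a nonempty $T\subset\Omega^\pm$ maximizing $|\mathcal F[T]|\,|T|^{-K'}$. Since $|T|\ge m$, condition (2) gives

$$|\mathcal F[T]|\ge(m/2d)^{K'}|\mathcal F|=e^{-o(n)}|\mathcal F|.$$

By maximality,

$$|\mathcal F[T']|\le d^{-25K}|\mathcal F[T]|\quad\text{whenever }|T'|\le\tfrac34|T|. \tag{5}$$

If $|T|\le10n$, then $|\mathcal F[T]|\le\binom{10n}{m}=e^{o(n)}$, which is the first alternative. Assume that $|T|>10n$.

*Normalization.* For $S\in\mathcal F[T]$, let $q_S$ be the $\lceil3|T|/4\rceil$-th smallest of the slacks $\Delta_j(S)$, $j\in T$. At most $m+2n$ slacks are nonpositive, so $q_S>0$. The set $T_S=\{j\in T:\Delta_j(S)<q_S\}$ has at most $3|T|/4$ elements.

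Let $S_0$ minimize $q_S$, and put $u_S=(y_S-y_{S_0})/q_S$. At least $|T|/2-2m\ge4n$ signed atoms have both $\Delta_j(S)$ and $\Delta_j(S_0)$ in $[0,q_S]$. They involve at least $2n$ atoms, so (4) gives $\|u_S\|\le d^4$. Furthermore,

$$\Delta_j(S)/q_S=\Delta_j(S_0)/q_S-\langle a_j,u_S\rangle. \tag{6}$$

For $q>0$, clip $\Delta_j(S_0)/q$ to $[-2d^5,2d^5]$ and round it down to a multiple of $d^{-3}$. Call the result $v_j(q)$. Each coordinate is monotone in $q$, so the vector $v(q)$ takes at most $1+2d\cdot4d^8\le d^{10}$ values. Hence $v(q_S)$ equals a single vector $v$ on a family $\mathcal F_1\subset\mathcal F[T]$ with $|\mathcal F_1|\ge d^{-10}|\mathcal F[T]|$. As $|\langle a_j,u_S\rangle|\le d^5$, clipping preserves the inequalities of Lemma 1. For $S\in\mathcal F_1$ we get

$$\langle a_j,u_S\rangle\ge v_j\ \ (j\in S),\qquad\langle a_j,u_S\rangle\le v_j+d^{-3}\ \ (j\notin S). \tag{7}$$

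*Small balls contain few certificates.* Let $S,S'\in\mathcal F_1$ satisfy $\|u_S-u_{S'}\|\le1/(2d)$, and let $j\in S'$. By (7), the clipped value of $\Delta_j(S_0)/q_S$ is at most

$$v_j+d^{-3}\le\langle a_j,u_{S'}\rangle+d^{-3}<\langle a_j,u_S\rangle+1.$$

This is below $2d^5$, so the unclipped value obeys the same bound. By (6), $\Delta_j(S)<q_S$. We conclude that $S'\subset T_S$.

Let $\mu$ be the law of $u_S$ for $S$ uniform in $\mathcal F_1$. By (5), every ball of radius $1/(4d)$ has $\mu$-measure at most $d^{10-25K}\le d^{-15K}$.

*Choice of the scale.* Choose a closed ball $B(z,r)$ with $r\ge1/(8d)$ that maximizes $\mu(B(z,r))r^{-K}$. The maximum exists because $\mu$ has finite support, and it is at least $d^{-4K}$. Radii up to $1/(4d)$ give at most $d^{-15K}(8d)^K$, which is smaller. Therefore $r>1/(4d)$ and $\mu(B(z,r))\ge d^{-6K}=e^{-o(n)}$. Set

$$\mathcal F'=\{S\in\mathcal F_1:u_S\in B(z,r)\},\qquad e_S=\frac{u_S-z}{r},\qquad s_j=\frac{v_j-\langle a_j,z\rangle}{r}.$$

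Property 1 follows from (7). Property 2 follows from maximality, since $\rho r\ge1/(8d)$. ∎

## IV. Exact Bounds on the Number of Recovered Supports

For $\lambda\in(1,\infty]$, let $N(R,\lambda)$ be the number of signed supports that $R$ recovers and that satisfy $\|D_\Gamma\|^2\le\lambda n$. The value $\lambda=\infty$ counts all recovered supports. Values near $1$ describe typical ones, because a fixed support has $\|D_\Gamma\|^2/n\to1$ in probability.

***Theorem 2:*** Assume (2). Fix $\lambda\in(1,\infty]$ and $\delta>0$, and put $\bar\lambda=\min(\lambda,\lambda_*)$. W.h.p., simultaneously for all separable penalties $R$,

$$N(R,\lambda)\le(e\bar\lambda)^{n/2}e^{\delta n}. \tag{8}$$

Conversely, w.h.p. some weighting with at most two distinct values gives $N(R,\lambda)\ge(e\bar\lambda)^{n/2}e^{-\delta n}$ in (1). If $\lambda>\lambda_*$, one can take $W=I$.

### A. Upper Bound

We need one more lemma. It says that most atoms have Gaussian tails against any well spread random direction, even one whose law is adapted to $D$. Its first part is related to the large ball contained in a Gaussian polytope, a phenomenon that goes back to Gluskin (see [14]).

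***Definition 2:*** A random vector $x\in\mathbb R^n$ is *$t$-diffuse* if the events $|\|x\|-1|>t$ and $\langle x,x'\rangle>t$ each have probability at most $d^{-3}$, where $x'$ is an independent copy of $x$.

***Lemma 3:*** For every $\epsilon\in(0,1)$ there is $t\in(0,1/2)$ such that w.h.p. $D$ has the following property. For every $t$-diffuse $x$ and every $\tau\in[0,\sqrt{2L}]$, with probabilities taken over $x$ only:

1) At most $me^{\tau^2/2+\epsilon L}$ indices $j$ satisfy $\mathbb P(\langle a_j,x\rangle>\tau)\le e^{-\tau^2/2-\epsilon L}$.
2) At most $me^{\tau^2/2}$ indices $j$ satisfy $\mathbb P(\langle a_j,x\rangle>\tau)\ge e^{-\tau^2/2+\epsilon L}$.

*Proof:* Let $\mathcal P_k$ consist of the sets of points lying in at least $r$ out of $k$ given open half-spaces, for $1\le r\le k$, together with their complements. By Sauer's lemma, this class has at most $2k(2ed/(n+1))^{(n+1)k}\le e^{2knL}$ traces on $2d$ points. Apply the relative deviation bound with $\delta=4e^{-knL}$ and sum over $k$. Counting atoms in both $P$ and $-P$, we get w.h.p.

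$$|\{j:a_j\in P\}|\le4d\gamma(P)+24knL\quad\text{for all }k\ge1,\ P\in\mathcal P_k. \tag{9}$$

Let $J$ be the set of indices to be counted. Draw independent copies $x_1,\dots,x_k$ of $x$. If $k\le d$, then with probability at least $1-1/d$,

$$|\|x_l\|-1|\le t,\qquad\langle x_l,x_{l'}\rangle\le t\quad(l\ne l'). \tag{10}$$

For part 1, take $k=\lfloor e^{\tau^2/2+\epsilon L/2}\rfloor$. The claim is trivial if $k>d$. Otherwise let $P=\{a:\max_l\langle a,x_l\rangle\le\tau\}$. By a union bound, each $a_j$ with $j\in J$ lies in $P$ with probability $1-o(1)$. Under (10), the normalized vectors have inner products at most $\rho=t/(1-t)^2$. Slepian's comparison with $\sqrt\rho Z_0+\sqrt{1-\rho}Z_l$, for independent standard normal $Z_l$, gives

$$\gamma(P)\le\mathbb P(Z_0\le-\sqrt{2L})+\exp\left(-k\,\mathbb P(Z_1>\tau')\right),\qquad\tau'=\frac{\tau/(1-t)+\sqrt{2\rho L}}{\sqrt{1-\rho}}.$$

For small $t$ we have $\tau'^2/2\le\tau^2/2+\epsilon L/4$. Then $k\,\mathbb P(Z_1>\tau')\ge L$ and $\gamma(P)\le2e^{-L}$.

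For part 2, $J$ is empty unless $\tau^2/2\ge\epsilon L$. Take $k=\lfloor e^{\tau^2/2-\epsilon L/2}\rfloor\le d$ and $r=\lceil4/\epsilon\rceil$. Let $P$ be the set of $a$ with $\langle a,x_l\rangle>\tau$ for at least $r$ values of $l$. For $a=a_j$ with $j\in J$, the number of such $l$ is binomial with mean at least $e^{\epsilon L/2}/2$. So $a_j\in P$ with probability $1-o(1)$. Under (10), a sum of $r$ of the vectors has squared norm at most $r((1+t)^2+rt)$. For small $t$, the Gaussian tail bound for these sums gives

$$\gamma(P)\le k^re^{-r(\tau^2/2-\epsilon L/4)}\le e^{-L}.$$

In both cases, some sample satisfies (10) and places at least half of $J$ in $P$. By (9), $|J|\le16m+48knL\le mke^{\epsilon L/2}$, which proves both claims. ∎

We now describe a recovered support in two stages: a noisy copy of its certificate, followed by its atoms among those that correlate with this copy.

*Proof of (8):* Fix a small $\epsilon>0$ and a dictionary satisfying Lemmas 2 and 3. Apply Lemma 2 to the supports counted by $N(R,\lambda)$. Only its second alternative needs attention. Let $S$ be uniform in $\mathcal F'$, let $\xi$ be an independent standard Gaussian vector, and set

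$$x=\alpha e_S+\xi/\sqrt{\bar\lambda n},\qquad\alpha=\sqrt{1-1/\bar\lambda}.$$

Since $\|e_S\|\le1$, the capacity of the Gaussian channel bounds the mutual information:

$$I(S;x)\le\tfrac n2\log\bar\lambda. \tag{11}$$

For each fixed $t$, both $e_S$ and $x$ are $t$-diffuse when $d$ is large. Indeed, vectors of the unit ball with $\langle e,e'\rangle>t$ satisfy $\|e-te'\|\le\sqrt{1-t^2}$. Property 2 of Lemma 2 therefore bounds both exceptional probabilities for $e_S$ by $e^{-c\sqrt m}=o(d^{-3})$. The claim for $x$ follows by using a smaller $t$ and Gaussian concentration for $\xi$, which adds probabilities $e^{-cn}$.

*Levels.* Let $p_j=\mathbb P(j\in S)$, so that $\sum_jp_j=m$. Define

$$\ell_j=\epsilon L\cdot\max\left(0,\left\lfloor\frac{\log(1/p_j)}{\epsilon L}\right\rfloor-2\right),\qquad\tau_j=\sqrt{2\ell_j},\qquad v_j=(1-\epsilon)\alpha\tau_j,$$

with $\ell_j=\infty$ if $p_j=0$. Then $p_j\ge e^{-\ell_j-3\epsilon L}$ always, and $p_j\le e^{-\ell_j-2\epsilon L}$ when $\ell_j>0$. Call $j$ *good* if $\ell_j=0$, or if $0<\ell_j\le L$ and

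$$s_j+1/d>\tau_j,\qquad\mathbb P(\langle a_j,x\rangle>v_j)<e^{-v_j^2/2+\epsilon L}. \tag{12}$$

We claim that the other indices have $\sum p_j=o(m)$. Those with $\ell_j>L$ contribute at most $2me^{-2\epsilon L}$. Now fix one of the at most $1/\epsilon$ levels $\ell\in(0,L]$. If $j$ has this level and violates the first inequality of (12), then $\langle a_j,e_S\rangle>\tau_j$ forces $j\in S$. That event thus has probability at most $p_j\le e^{-\ell-2\epsilon L}$, and part 1 of Lemma 3 allows at most $me^{\ell+\epsilon L}$ such indices. By part 2, at most $me^\ell$ indices of this level violate the second inequality. The level contributes at most $2me^{-\epsilon L}$, and the claim follows.

A good $j\in S$ with $\ell_j>0$ satisfies

$$\langle a_j,e_S\rangle\ge\tau_j-2/d=(1-o(1))\tau_j. \tag{13}$$

We also have $\sum_{j\in S}\langle a_j,e_S\rangle^2\le\|D_\Gamma\|^2\le\lambda n$, and $\ell_j\le L$ for good $j$. Hence

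$$\sum_{j\in S,\ j\text{ good}}\ell_j\le(1+o(1))\,\bar\lambda n/2. \tag{14}$$

*Describing $S$ given $x$.* Call $j$ a *candidate* if it is good and either $\ell_j=0$ or $\langle a_j,x\rangle>v_j$. Put $\pi_j=e^{-\ell_j/\bar\lambda}$ for candidates and $\pi_j=e^{-L}$ otherwise. These numbers are functions of $x$. Since $v_j^2/2\ge\alpha^2\ell_j-2\epsilon L$ for good $j$, (12) gives

$$\mathbb E\sum_j\pi_j\le2m+\sum_{j\text{ good}}e^{-\ell_j+3\epsilon L}\le3me^{6\epsilon L}.$$

Given $S$, the noise in $\langle a_j,x\rangle$ has variance at most $4$. By (13), each good $j\in S$ is therefore a candidate with probability $1-o(1)$. On average only $o(m)$ members of $S$ are not candidates, and (14) yields

$$\mathbb E\sum_{j\in S}\log(1/\pi_j)\le n/2+o(n).$$

The sum of $\prod_{j\in U}\pi_j$ over all $m$-element sets $U$ is at most $(\sum_j\pi_j)^m/m!$. The inequalities of Gibbs and Jensen now bound the conditional entropy:

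$$\operatorname{Ent}(S\mid x)\le\mathbb E\sum_{j\in S}\log\frac1{\pi_j}+m\log\Big(\frac em\,\mathbb E\sum_j\pi_j\Big)\le\frac n2+6\epsilon H+o(n).$$

Adding (11) gives $\log|\mathcal F'|\le\frac n2\log(e\bar\lambda)+6\epsilon H+o(n)$. All error terms are uniform in $R$, so (8) follows for small $\epsilon$. ∎

### B. Weights That Attain the Bound

*Pruning* to a subdictionary means giving weight $1$ to its atoms and a small weight $\omega$ to the others. For small $\omega$, WBP then recovers every signed support that BP recovers over the subdictionary. To see this, take a Lagrange multiplier $y$ of the restricted problem. Once $\omega|\langle g_i,y\rangle|<1$ for all discarded atoms, complementary slackness forces every minimizer to vanish on them. There are finitely many signed supports, so one $\omega=\omega(D)$ serves them all.

Write $f_S=\sum_{j\in S}a_j$ and $\phi(\lambda)=\lambda-1-\log\lambda$. The next two lemmas, proved in the Appendix, concern a fixed subdictionary of $d'$ atoms with

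$$\ell=\log(d'/m),\qquad2m\ell/n\to\lambda_0\in(0,\lambda_*]. \tag{15}$$

***Lemma 4:*** Fix $\lambda_1>\lambda_0$ and a signed support $S$ in the subdictionary. Conditionally on any value of $f_S$ with $\|f_S\|^2\ge\lambda_1nm$, BP over the subdictionary recovers every vector with signed support $S$ with probability at least $1-e^{-cn}$.

***Lemma 5:*** Fix $1<\lambda_1<\lambda_2<\lambda_0+1$. W.h.p. at least $\exp\left(\frac n2(\lambda_0-\phi(\lambda_2))-o(n)\right)$ signed supports in the subdictionary satisfy $\|f_S\|^2\ge\lambda_1nm$.

*Proof of the converse in Theorem 2:* If $\lambda>\lambda_*$, take $d'=d$ and $\lambda_0=\lambda_*$. Otherwise take $\lambda_0\in(1,\lambda)$ close to $\lambda$, and prune to a subdictionary satisfying (15). Fix $\lambda_1$ with $\lambda_0<\lambda_1<\min(\lambda,\lambda_0+1)$.

The subdictionary has $e^{\lambda_0n/2+o(n)}$ signed supports. For each of them, the chi-square tail bound gives $\mathbb P(\|f_S\|^2\ge\lambda_1nm)\le e^{-n\phi(\lambda_1)/2}$. For finite $\lambda$ it also gives $\mathbb P(\|D_\Gamma\|^2>\lambda n)\le e^{-n\phi(\lambda)/2+o(n)}$, because the unit sphere of $\mathbb R^m$ has an $o(1)$-net of size $e^{o(n)}$.

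Consider the supports with $\|f_S\|^2\ge\lambda_1nm$ that either are not recovered or have $\|D_\Gamma\|^2>\lambda n$. By Lemma 4 and Markov's inequality, w.h.p. there are at most $\exp\left(\frac n2(\lambda_0-\phi(\lambda_1))-cn\right)$ of them. For $\lambda_2$ close enough to $\lambda_1$, this is negligible against the count in Lemma 5. Finally, we may take $\lambda_0,\lambda_1,\lambda_2$ arbitrarily close to $\bar\lambda$, and $\bar\lambda-\phi(\bar\lambda)=\log(e\bar\lambda)$. ∎

## V. Amount of *A Priori* Information Needed for Recovery

Let $S$ now be a uniformly random signed support, independent of $D$.

***Definition 3:*** A *scheme with $B$ nats* assigns to each dictionary a list of at most $e^B$ weightings or penalties. It *succeeds* if some member of the list recovers $S$.

The member may thus be chosen by an oracle that knows the signal, its representation and the dictionary. Any rule $W(f,D)$ that takes at most $e^B$ values for each $D$ is a special case.

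***Theorem 3:*** Assume (2) and fix $\epsilon\in(0,1)$.

1) Every scheme of separable penalties with $H-n/2-\epsilon H$ nats succeeds with probability tending to zero.
2) Some scheme of pruning weights with $H-n/2+\epsilon H$ nats succeeds w.h.p.
3) For every scheme of weightings with $(1-\epsilon)H$ nats, w.h.p. no member satisfies the ERC (3).

*Proof:* For part 1, fix $\lambda>1$ close to $1$. W.h.p. $\|D_\Gamma\|^2\le\lambda n$, and by Theorem 2 each member recovers at most $e^{n/2+\epsilon H/2}$ such signed supports. There are at least $e^H$ signed supports in all. The success probability is at most $e^{-\epsilon H/2}+o(1)$.

For part 2, fix $\lambda_0<1$ close to $1$, and put $u=\lfloor e^{\lambda_0n/(2m)}\rfloor$. Partition $\Omega$ into $\lceil d/u\rceil$ blocks of at most $u$ atoms. For each choice of $m$ blocks, prune to their union, padded to $mu$ atoms. The list has at most $e^{H-\lambda_0n/2+o(H)}$ members. One of these subdictionaries, chosen without reference to $D$, contains $\Gamma$. Since $\|f_S\|^2/(nm)\to1$ in probability, Lemma 4 applies with any $\lambda_1\in(\lambda_0,1)$.

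For part 3, put $h=\lceil\epsilon m/2\rceil$ and condition on $\Gamma$ and $D_\Gamma$, with $\|D_\Gamma\|^2\le2n$. For $i\notin\Gamma$, the vector $D_\Gamma^+g_i$ is Gaussian with covariance at least $I/(2n)$. Any $h$ of its coordinates have joint density at most $n^{h/2}$, and the unit $\ell_1$ ball of $\mathbb R^h$ has volume at most $(2e/h)^h$. The probability that, for some $i$, some $h$ coordinates have $\ell_1$ norm at most $1$ is therefore at most

$$d\left(2e^2m\sqrt n/h^2\right)^h\to0,$$

because $\sqrt n=o(m)$ and $h\ge\log d$.

Outside this event, suppose that $W$ satisfies (3), and let $i$ have the largest weight outside $\Gamma$. Then $\sum_{l\in\Gamma}|(D_\Gamma^+g_i)_l|\,w_i/w_l<1$, so fewer than $h$ atoms of $\Gamma$ have weight at most $w_i$. Hence $\Gamma$ contains the $m-h$ atoms of largest weight. Each $W$ serves at most $\binom dh=e^{\epsilon H/2+o(H)}$ such supports, and the whole list serves a vanishing fraction of them. ∎

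The proof of part 3 shows that weights satisfying (3) already display almost the whole support among their largest entries.

Part 1 also has a form for weights that range over a continuum. If WBP with $W=W(f,D)$ succeeds w.h.p., then w.h.p. $S$ lies in a list of size $e^{n/2+o(H)}$ determined by $(W,D)$. Fano's inequality for lists gives $I(S;W\mid D)\ge H-n/2-o(H)$.

## VI. Examples

### A. A Non-Separable Penalty

Let $\mathbf b_S$ be the vector with signed support $S$ and nonzero entries $\pm1$. Consider the convex function

$$R(\mathbf c)=\max_S\left(2\langle f_S,D\mathbf c\rangle-\|f_S\|^2+\eta\|\mathbf c-\mathbf b_S\|_1\right).$$

Almost surely the $f_S$ are distinct, so $R(\mathbf b_S)=\|f_S\|^2$ for small $\eta>0$. Any other $\mathbf c$ with $D\mathbf c=f_S$ has a larger value. This single penalty recovers all signed supports. Thus knowledge of the dictionary can be very powerful, and Theorem 2 does not follow from convexity alone.

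### B. Weighted-OMP below the Bound for WBP

Assume (2) with $\lambda_*=4$ and $\log m=o(\log d)$, for instance $m=\lceil\log^3d\rceil$. Let $f=f_S$. By Theorem 3, WBP needs $(3/4-o(1))H$ nats. We show that, for every $\epsilon\in(0,1)$, Weighted-OMP recovers $\mathbf b_S$ in $m$ steps w.h.p. from $(2/3+\epsilon)H$ nats. The construction is analogous to power allocation in superposition codes [15], and the independence argument is that of *Tropp and Gilbert* [16].

Split $\Omega$ into $\Omega_1$ and $\Omega_2$ with $|\Omega_1|=\lfloor d/4\rfloor$. Choose integers $m_1\sim m/4$ and $m_2\sim3m/4$ such that w.h.p. $|\Gamma\cap\Omega_k|\le m_k$. Cut $\Omega_k$ into blocks of $\lfloor e^{\ell_k}\rfloor$ atoms, the last possibly smaller, where $\ell_1=(1-\epsilon)L$ and $\ell_2=\ell_1/9$. The *a priori* information names $m_k$ blocks of $\Omega_k$ that cover $\Gamma\cap\Omega_k$. It costs

$$m_1(L-\ell_1)+m_2(L-\ell_2)+o(H)=(2/3+\epsilon/3+o(1))H.$$

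Give weight $1/3$ to the named atoms of $\Omega_1$, weight $1$ to those of $\Omega_2$, and weight $1/d$ to all others.

First run the algorithm over $\Gamma$ alone. Its $m$ nonzero residuals are independent of the atoms outside $\Gamma$. We take a union bound over these residuals and the named atoms, and use $\|g_i\|\le d$ for the rest. Since $\log m=o(L)$, w.h.p. every residual $r$ satisfies

$$\max_{i\notin\Gamma}w_i|\langle g_i,r\rangle|\le(1+o(1))\tfrac13\sqrt{2(1-\epsilon)L}\,\|r\|. \tag{16}$$

Let $U\subset\Gamma$ be the set of atoms not yet selected, with $|U|=zm$. W.h.p. the least singular value of $D_\Gamma$ is $(1-o(1))\sqrt n$, so $\|r\|\ge(1-o(1))\sqrt{nzm}$. Also $\|r\|^2=\sum_{i\in U}b_i\langle g_i,r\rangle$, and

$$\sum_{i\in U}w_i^{-1}\le(1+o(1))\,m\min\left(3z,z+\tfrac12\right)\le(1+o(1))\tfrac32m\sqrt z.$$

As in [1, Lemma 2], it follows that

$$\max_{i\in U}w_i|\langle g_i,r\rangle|\ge\frac{\|r\|^2}{\sum_{i\in U}w_i^{-1}}\ge(1-o(1))\tfrac13\sqrt{2L}\,\|r\|,$$

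where we used $n/m\sim L/2$. This exceeds (16). The algorithm over the full dictionary therefore makes the same $m$ selections.

## VII. Conclusions

For Gaussian dictionaries in the regime (2), no weighting recovers exponentially more signed supports than BP does, however it is adapted to the dictionary. Weights help by changing which supports are recovered. For a random support, WBP can resolve $n/2+o(H)$ of the $H$ nats, and the procedure that computes the weights must supply the rest. Pruning achieves this limit, while the conditions of [1] require the weights to supply almost everything.

The results concern exponential orders, and the proofs rely on Gaussian atoms. Section VI-B shows that Weighted-OMP behaves differently on individual signals. We have not determined how much information it needs in that setting.

## Appendix

*Proof of Lemma 4:* The differences $a_j-a_{j'}$, for $j,j'\in S$, span a uniformly random subspace $V$ of dimension $m-1$, independent of $f_S$. Let $f'$ be the projection of $f_S$ on $V^\perp$, and put $y=mf'/\|f'\|^2$. Then $y\in\operatorname{span}(D_\Gamma)$ and $\langle a_j,y\rangle=1$ on $S$. Since $m=o(n)$ and $\lambda_1>\lambda_0$, there is a fixed $\eta>0$ such that, with probability at least $1-e^{-cn}$,

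$$\sigma^2:=(1+\eta^2)\|y\|^2\le1/(2\ell).$$

Condition on such a $D_\Gamma$. For the remaining atoms of the subdictionary, let $v$ be the vector of correlations $\langle g_i,y\rangle$, and let $G$ be the matrix of their projections on $\operatorname{span}(D_\Gamma)^\perp$. Then $G$ is Gaussian with $n-m$ rows and is independent of $v$.

If BP fails, some nonzero null vector of the subdictionary does not increase the $\ell_1$ norm. Its part $h$ outside $\Gamma$ is nonzero and satisfies $Gh=0$. Pairing the null relation with $y$ shows that $h$ lies in the cone $C=\{h:\langle v,h\rangle\ge\|h\|_1\}$.

Let $Q=[-1,1]^{d'-m}$ and $b=\eta\|y\|$. For a unit vector $h\in C$ and $z\in Q$, we have $b\langle Z,h\rangle\le\langle bZ+v-z,h\rangle$. The width of $C$ is therefore at most

$$\Psi(v)=b^{-1}\,\mathbb E_Z\operatorname{dist}(bZ+v,Q).$$

The entries of $bZ+v$ are $N(0,\sigma^2)$, and $\mathbb E(|Z_1|-\tau)_+^2\le e^{-\tau^2/2}$ for $\tau\ge0$. Hence $\mathbb E\Psi(v)\le(\sigma/b)\sqrt{d'e^{-\ell}}=O(\sqrt m)$. Moreover, $\Psi$ is a $1/\eta$-Lipschitz function of the standard Gaussian vector $v/\|y\|$. So $\Psi(v)\le\sqrt n/2$ with probability at least $1-e^{-cn}$. Gordon's escape theorem completes the proof. ∎

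*Proof of Lemma 5:* Take $m$ disjoint blocks of $u=\lfloor d'/m\rfloor$ atoms. Put $n'=n-2$ and $\beta=(\lambda_2-1)/(m-1)$, and define $\tau_0=0$ and

$$t_k=\sqrt{n'k(1+\beta(k-1))}\ \ (0\le k\le m),\qquad\tau_k=n'\beta k/t_k\ \ (1\le k<m).$$

Then $t_{k+1}^2=t_k^2+2t_k\tau_k+n'$ and $t_m^2=\lambda_2n'm$. A Riemann sum gives

$$\sum_{k<m}\tau_k^2\sim n\int_0^{\lambda_2-1}\frac{z\,dz}{1+z}=n\phi(\lambda_2).$$

Since $(\lambda_2-1)^2/\lambda_2<\lambda_0$, we also have $\max_k\tau_k^2/2\le(1-c)\ell$.

We build a tree of partial sums, starting from $F_0=0$. At a node $F_k$, let $\hat F_k$ be its direction, chosen arbitrarily for $k=0$. Keep the $M_k=\lceil u\exp(-\tau_k^2/2-\ell^{3/4})\rceil$ atoms of block $k+1$ with the largest $|\langle g_i,\hat F_k\rangle|$. Each gives a child $F_{k+1}=F_k\pm g_i$, with the sign that makes this correlation positive. The leaves are the sums $f_S$ of

$$\prod_{k<m}M_k\ge\exp\left(\tfrac n2(\lambda_0-\phi(\lambda_2))-o(n)\right)$$

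distinct signed supports.

Follow a uniformly random branch. Each block is independent of the preceding ones, so

$$\|F_{k+1}\|^2=(\|F_k\|+\zeta_k)^2+\chi_k^2,$$

where all the variables $\zeta_k,\chi_k\ge0$ are independent. Here $\chi_k^2$ is chi-square with $n-1$ degrees of freedom, and $\zeta_k$ is chosen uniformly among the $M_k$ largest of $u$ absolute values of standard normal variables.

The number of these $u$ values that exceed $\tau_k+1$ is binomial, with mean at least $u\exp(-\tau_k^2/2-O(\sqrt\ell))\ge\max(2M_k,e^{c\ell})$. By Chebyshev's inequality, $\mathbb E\zeta_k\ge(\tau_k+1)(1-4e^{-c\ell})\ge\tau_k$. Since $(\mathbb E\chi_k)^2\ge n'$, Jensen's inequality and induction give $\mathbb E\|F_k\|\ge t_k$.

Finally, $\|F_m\|$ is $1$-Lipschitz in each $\zeta_k$ and each $\chi_k$, whose variances are $O(\ell)$ and at most $1$, respectively. The Efron–Stein inequality gives $\operatorname{Var}\|F_m\|=O(m\ell)=o(nm)$. A random branch therefore has $\|F_m\|^2\ge\lambda_1nm$ with probability $1-o(1)$. By Markov's inequality, w.h.p. at least half of the leaves do. ∎
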